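\documentclass[11pt,a4paper]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{discussion}{Discussion}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\mas}{\mathrm{mas}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Sweep}{\mathrm{Sweep}}
\newcommand{\Alg}{\mathscr{A}}
\newcommand{\eps}{\varepsilon}

\title{The Computational Limits of Bandits with Graph Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a bandit problem with graph feedback, pulling one of $n$ arms reveals the losses of its out-neighbors in a known directed graph. Chen, Huang, Li and Zhang [NeurIPS 2021] replaced the NP-hard domination problem behind the standard algorithm by its linear relaxation $\delta^*$, and the regret bound improved. We ask whether computational efficiency is always free in this model, and show that it is not. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time algorithm comes within a constant factor of the min-max regret on every feedback graph. If SAT has no circuits of quasi-polynomial size, a factor $\Omega(\sqrt{\log\log n})$ is lost.

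We also determine how accurately the min-max regret of a weakly observable graph can be computed. We prove the lower bound $\Omega\big((\delta^*\log\log n/\log n)^{1/3}T^{2/3}\big)$ and show that it is attained. Hence $\delta^*$ gives the regret up to a factor $O\big((\log^2n/\log\log n)^{1/3}\big)$. Under Gap-ETH, no polynomial-time computable graph parameter has an asymptotically better guarantee.
\end{abstract}
\maketitle

\section{Introduction}

In the adversarial multi-armed bandit problem, a player pulls one of $n$ arms in each of $T$ rounds and tries to lose little more than the best fixed arm. Mannor and Shamir~\cite{MS11} described what the player sees by a directed \emph{feedback graph} $G$, in which an edge $(i,j)$ means that a pull of $i$ reveals the loss of $j$. Write $R(G,T,\Alg)$ for the worst-case expected regret of an algorithm $\Alg$, and $R(G,T)$ for the min-max regret. Alon, Cesa-Bianchi, Dekel and Koren~\cite{ACDK15} determined $R(G,T)$ for large $T$ up to logarithmic factors. It is about $\sqrt{\alpha T}$ on strongly observable graphs and about $\delta^{1/3}T^{2/3}$ on weakly observable ones, where $\alpha$ is the independence number and $\delta$ is the weak domination number.

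Later work has pursued two goals: an algorithm that is optimal on every graph, and a parameter that gives the regret of every graph. Chen, Huang, Li and Zhang~\cite{CHLZ21} approached both through linear programming. Their algorithm explores according to a fractional dominating set, runs in polynomial time, and on weakly observable graphs gives
\begin{equation}\label{eq:chlz}
R(G,T)=O\big((\delta^*\log n)^{1/3}T^{2/3}\big)\qquad\text{for }T\ge n^3\log n/{\delta^*}^2,
\end{equation}
where $\delta^*\le\delta$ is the fractional weak domination number. They proposed $\delta^*$, together with packing numbers arising from the dual program, as the right parameters for the problem. They also asked whether a better rounding of the dual would narrow the remaining gap.

In their work an NP-hard step disappears at no cost in regret. The same happens for graphs with self-loops, where one can achieve $\tilde O(\sqrt{\alpha T})$ without computing $\alpha$~\cite{KNVM14}. One might therefore expect an efficient algorithm that is optimal on all graphs. Our main result rules this out. Call $G$ \emph{ordered} if its arms are totally ordered so that each arm observes itself and all later arms. The edges pointing backwards are arbitrary.

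\begin{theorem}\label{thm:play}
Fix an integer $c\ge1$ and a randomized polynomial-time algorithm $\Alg$. For a graph $G$ on $n$ vertices, let $\rho(G)=R(G,n^c,\Alg)/R(G,n^c)$.
\begin{enumerate}
\item If $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, then $\rho$ is unbounded on ordered graphs.
\item If SAT on inputs of length $m$ has no circuits of size $2^{(\log m)^{O(1)}}$, then $\rho(G)=\Omega(\sqrt{\log\log n})$ for infinitely many ordered graphs.
\end{enumerate}
\end{theorem}

The algorithm here is given the whole adjacency matrix, and the adversary is oblivious.

Hardness of a graph parameter does not imply such a statement. An adversary that exploits a hidden structure has to display it through the losses, and the player can then adapt. We therefore hide $r$ levels of structure and display one level at a time. In each of $r$ phases, the player must find one good group of arms among many. The good group is the only one that contains the structure needed for the next phase. An unbounded player can locate it from the graph, and the adversary can surprise this player only by giving up the remaining phases. An efficient player cannot locate it and pays in all phases, which costs a factor $\sqrt r$.

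We then turn to the second goal, for weakly observable graphs. First we answer the rounding question of~\cite{CHLZ21}.

\begin{theorem}\label{thm:round}
Every weakly observable graph on $n\ge16$ vertices satisfies, for $T\ge n$,
\[
R(G,T)=\Omega\bigg(\Big(\frac{\delta^*\log\log n}{\log n}\Big)^{1/3}T^{2/3}\bigg).
\]
There are infinitely many undirected weakly observable graphs on which this bound is tight, up to a universal constant, for all $T\ge n^4$.
\end{theorem}

The ratio between \eqref{eq:chlz} and Theorem~\ref{thm:round} is of order $(\log^2n/\log\log n)^{1/3}$. It turns out that no stronger relaxation can reduce it.

\begin{theorem}\label{thm:value}
Fix an integer $c\ge4$. For weakly observable graphs, $R(G,n^c)$ can be approximated in polynomial time within a factor $O\big((\log^2n/\log\log n)^{1/3}\big)$. Under randomized Gap-ETH, no randomized polynomial-time algorithm approximates it within a factor $o\big((\log^2n/\log\log n)^{1/3}\big)$, even on undirected graphs.
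\end{theorem}

\subsection*{Comparison with previous results}
Table~\ref{tab} lists the best earlier bounds known to us.

\begin{table}[ht]
\caption{Entries marked $\dagger$ use the complexity assumptions stated above. Here $\zeta$ is the optimum of the integral vertex packing program.}\label{tab}
\small
\begin{tabular}{p{5.2cm}p{4.3cm}p{4.9cm}}
\toprule
Quantity & Previous results & This work\\
\midrule
Factor lost by efficient players on ordered graphs & $O(\sqrt{\log n})$ \cite{ACDK15}\newline no lower bound & $\Omega(\sqrt{\log\log n})^\dagger$\\
\midrule
$R(G,T)/T^{2/3}$ on weakly observable graphs & $\Omega((\delta/\log^2n)^{1/3})$ \cite{ACDK15}\newline $\Omega(\zeta^{1/3})$ \cite{CHLZ21} & $\Omega((\delta^*\log\log n/\log n)^{1/3})$,\newline and this is attained\\
\midrule
Best efficient approximation ratio for that quantity & $O(\log n)$ \cite{ACDK15,CHLZ21}\newline no lower bound & $\Theta((\log^2n/\log\log n)^{1/3})^\dagger$\\
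\bottomrule
\end{tabular}
\end{table}

\begin{discussion}
The gap in Theorem~\ref{thm:play} has to be small. On ordered graphs Exp3.G has regret $O(\sqrt T\log(nT))$~\cite{ACDK15}, while even full feedback costs $\Omega(\sqrt{T\log n})$. The theorem shows that some of the slack in the known bounds cannot be removed by any efficient algorithm. Ordered graphs are strongly observable. For weakly observable graphs we prove that the regret is hard to \emph{compute}, and we leave open whether it is hard to \emph{attain}.
\end{discussion}

\subsection*{Related Work}
Optimal algorithms are known for particular families, including graphs of bounded degree~\cite{HZ22} and disjoint unions of cliques~\cite{CHZ24}. The work of~\cite{EECC23} sharpened the logarithmic factors for undirected strongly observable graphs. The work of~\cite{KC23} treated short horizons, and that of~\cite{LY26} reduced the running time on weakly observable graphs. The hardness of computing $\alpha$ and $\delta$ is discussed in~\cite{CHLZ21,EFHC22}, but it places no limit on the regret of efficient algorithms.

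In online classification, the Littlestone dimension of an explicit class is hard to approximate~\cite{MRu17}, with a tight threshold under Gap-ETH~\cite{Man23}. Theorem~\ref{thm:value} is a result of this kind. The difference between computing the optimal guarantee and achieving it is discussed in~\cite{MRu17}. Tradeoffs between time and mistakes were derived from NP-hardness in~\cite{BKST25}. In those settings the hard problem is encoded in the concept class. Here the losses are unrestricted, and it must be encoded in the feedback alone.

Our upper bounds use min-max duality and the information-theoretic analysis of Thompson sampling~\cite{RV16,BDKP15,LS19}, which was applied to feedback graphs in~\cite{LZS18}. Treating arms of small posterior mass separately is an idea from~\cite{BS20}. Our main addition is the maximal inequality in Lemma~\ref{lem:mas}(2).

Section~\ref{sec:pre} collects definitions and standard tools. Sections~\ref{sec:alg} and~\ref{sec:ana} describe and analyze the unbounded player. Section~\ref{sec:lb} derives Theorem~\ref{thm:play} from a meta lower bound, which is proved in Section~\ref{sec:meta}. Section~\ref{sec:weak} proves Theorems~\ref{thm:round} and~\ref{thm:value}.

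\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$, and logarithms without a subscript are natural.

\subsection{Graphs}
Let $G=(V,E)$ be a directed graph, possibly with self-loops, with in- and out-neighborhoods $\Nin(j)$ and $\Nout(j)$. An undirected edge stands for two opposite edges. The graph is \emph{strongly observable} if each vertex has a self-loop or is observed by all other vertices. It is \emph{weakly observable} if this fails but each vertex has an in-neighbor.

Let $U$ be the set of vertices without self-loops. As in~\cite{CHLZ21}, an \emph{independent set} spans no edge, including self-loops, so it lies in $U$. By linear programming duality,
\begin{equation}\label{eq:dual}
\delta^*=\max\Big\{\sum_{j\in U}y_j\;:\;y\ge0,\ \sum_{j\in\Nout(i)\cap U}y_j\le1\text{ for all }i\in V\Big\}.
\end{equation}
A set is \emph{acyclic} if it spans no directed cycle other than self-loops. For $B\subseteq V$, let $\mas(B)$ be the largest size of an acyclic subset of $B$.

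\subsection{Bandits}
The adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^V$. In round $t$ the player pulls $A_t$, pays $\ell_t(A_t)$, and sees $\ell_t(j)$ for $j\in\Nout(A_t)$. We set
\[
R(G,T,\Alg)=\sup_{\ell_1,\dots,\ell_T}\Big(\E\sum_t\ell_t(A_t)-\min_j\sum_t\ell_t(j)\Big),\qquad R(G,T)=\inf_\Alg R(G,T,\Alg).
\]
The infimum has no computational restriction. A polynomial-time algorithm receives $G$ and $T$ and runs in time $(nT)^{O(1)}$. Our lower bounds use only losses in $\{0,1\}$.

\subsection{Information Theory}
We use the standard second-moment comparison with a mixture; see~\cite{CHZ24} for a related use of mixtures. Put $K_N=\frac1{22}\log(1+N/64)$, so that
\[
\tfrac1{1408}\log(N+1)\le K_N\le\tfrac1{22}\log(N+1).
\]

\begin{lemma}\label{lem:coins}
Fix numbers $\Delta_t\in[0,1/4]$. In each of finitely many rounds, $N$ coins are tossed independently. Under $\mathbf P_0$ all coins of round $t$ are $\Ber(\frac12+\Delta_t)$. Under $\mathbf P_v$, for $v\in[N]$, coin $v$ is $\Ber(\frac12-\Delta_t)$ instead. A randomized observer decides before each round whether to look at all its coins. Suppose that the sum of $\Delta_t^2$ over the rounds it looks at never exceeds $K_N$. Then each event $\mathcal E$ determined by its view satisfies
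\[
\frac1N\sum_{v}\mathbf P_v(\mathcal E)\le\mathbf P_0(\mathcal E)+\frac1{16}.
\]
\end{lemma}
\begin{proof}
Let $Z_v$ be the likelihood ratio of the view under $\mathbf P_v$ against $\mathbf P_0$. For $v\ne v'$, the running product of $Z_v$ and $Z_{v'}$ is a $\mathbf P_0$-martingale, so $\E_0Z_vZ_{v'}=1$. One look multiplies $Z_v^2$, in conditional expectation, by $1+4\Delta_t^2/(\frac14-\Delta_t^2)\le e^{22\Delta_t^2}$. Hence $\E_0Z_v^2\le e^{22K_N}=1+N/64$. The average of the $Z_v$ thus has variance at most $1/64$, and the total variation distance is at most $1/16$.
\end{proof}

\subsection{Complexity}
A 3CNF formula is \emph{$\xi$-far} if every assignment falsifies at least a $\xi$ fraction of its clauses. By the PCP theorem~\cite{ALM98}, for some $\xi>0$ there is a polynomial-time map taking satisfiable formulas to satisfiable 3CNF formulas and unsatisfiable ones to $\xi$-far ones. \emph{Randomized Gap-ETH}~\cite{Din16,MRa17} is the assumption that, for some $\xi,\eta>0$, no randomized algorithm running in time $O(2^{\eta m})$ distinguishes satisfiable from $\xi$-far 3CNF formulas with $m$ clauses. We treat $\xi$ as a constant.

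We need the conflict graph of~\cite{FGL96}, built from random tuples of clauses as in~\cite{Zuc96,CCK20}. Let $\Phi$ be a 3CNF formula with $m$ clauses, and let $M\ge2$. Put $\lambda=\lceil(2/\xi)\log M\rceil$ and $\Sigma=[3]^\lambda$, so $|\Sigma|=M^{O(1)}$. Draw $M$ independent uniform tuples from $[m]^\lambda$. A pair $(u,z)\in[M]\times\Sigma$ selects one literal from each clause in the $u$-th tuple. The undirected graph $H(\Phi,M)$ has these pairs as vertices. Two distinct vertices are adjacent if they have the same $u$, or if their literals together contain a variable and its negation.

\begin{lemma}\label{lem:gadget}
If $\Phi$ is satisfiable, then $H(\Phi,M)$ has an independent set $\{(u,\sigma(u)):u\in[M]\}$. Let $a$ be an integer with $M^a\ge4^m$. With probability at least $1-2^{-m}$ over the tuples, for every $\xi$-far $\Phi$ with $m$ clauses, all independent sets of $H(\Phi,M)$ have size at most $a$.
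\end{lemma}
\begin{proof}
For the first claim, select true literals. For the second, the probability that some set of at most $(1-\xi)m$ clause indices contains $a$ entire tuples is at most $2^mM^a(1-\xi)^{\lambda a}\le2^mM^{-a}\le2^{-m}$. An independent set with at least two vertices uses distinct tuples and consistent literals, so one assignment satisfies all its tuples.
\end{proof}

A \emph{challenge} is a $K$-tuple of Boolean formulas of length $m$, exactly one of which is satisfiable. Shorter formulas are padded. A circuit \emph{halves} a distribution on challenges if it always outputs at most $K/2$ indices, and these include the satisfiable one with probability at least $3/4$. The next lemma combines the min-max theorem with the usual pruning of a self-reduction tree (cf.~\cite{Ogi95}).

\begin{lemma}\label{lem:prune}
Let $K\ge2$. If every distribution on challenges is halved by a circuit of size at most $Z$, then SAT on inputs of length $m^{\Omega(1)}$ has circuits of size $(ZKm)^{O(1)}$.
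\end{lemma}
\begin{proof}
By the min-max theorem, some distribution on such circuits succeeds with probability at least $3/4$ on each challenge. There are at most $2^{Km}$ challenges. By Hoeffding's inequality we can fix $O(Km)$ circuits such that more than half of them succeed on each challenge. On any input, some index is output by at most half of these circuits. So, among $K$ formulas of which at most one is satisfiable, we can point to an unsatisfiable one.

Given a formula with at most one satisfying assignment, set its variables one at a time while keeping a list of fewer than $K$ restricted formulas. Each variable doubles the list, and we prune it back by discarding unsatisfiable members. At the end we test the surviving assignments. The reduction of Valiant and Vazirani~\cite{VV86}, amplified and with its coins fixed, extends this to SAT.
\end{proof}

\section{The Algorithm}\label{sec:alg}

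To bound $R(G,T)$ from above we may assume that the losses are binary, since the player can round each observation randomly. The game is then finite. By the min-max theorem, it suffices to bound the expected regret when the loss sequence is drawn from an arbitrary known prior.

Let $J$ be the best arm in hindsight, with ties broken by a fixed rule. Let $\mathcal F_t$ be the history before round $t$, and let
\[
p_t(j)=\Pr[J=j\mid\mathcal F_t].
\]
On ordered graphs our player uses Thompson sampling, that is, it draws $A_t\sim p_t$. The resulting min-max strategy need not be efficient. We show that when the graph is cut into a few intervals, the player pays only for the hardest one.

\begin{theorem}\label{thm:ub}
Let an ordered graph be partitioned into consecutive nonempty intervals $V_1,\dots,V_b$, where $b\ge2$. Then for every $T$,
\[
R(G,T)\le10\sqrt{\kappa T},\qquad\kappa=\max_{s\in[b]}\ \log\big(3b|V_s|\big)\cdot\log\big(3b\,\mas(V_s)\big).
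\]
\end{theorem}

Both the maximum and the logarithm of $\mas$ matter. In our graphs the large intervals have small acyclic sets, and the intervals with large acyclic sets are small.

\section{The Analysis}\label{sec:ana}

\subsection{Regret and Information}
For later use, consider any player that draws $A_t$ from an $\mathcal F_t$-measurable distribution $x_t\ge(1-\gamma)p_t$. Define
\[
w_t(j)=x_t(\Nin(j)),\qquad d_t(j)=\E[\ell_t(j)\mid\mathcal F_t]-\E[\ell_t(j)\mid\mathcal F_t,J=j].
\]
Arms with $p_t(j)=0$ are omitted from all sums. For the other arms, $w_t(j)$ will always be positive. Since $\E[\ell_t(J)\mid\mathcal F_t]=\sum_jp_t(j)\E[\ell_t(j)\mid\mathcal F_t,J=j]$, the expected regret is at most
\begin{equation}\label{eq:bayes}
\gamma T+\E\sum_t\sum_jp_t(j)d_t(j).
\end{equation}

Let $P$ be the law of the action and feedback of round $t$ given $\mathcal F_t$, and let $P_j$ be this law given also $J=j$. Then $p_{t+1}(j)=p_t(j)\,dP_j/dP$. The action has the same law under both. With probability $w_t(j)$ it observes $j$, and then the two laws of the feedback are at total variation distance at least $|d_t(j)|$. Put $\psi(x)=x\log(1/x)$. Pinsker's inequality and its Hellinger analogue give
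\begin{align}
\psi(p_t(j))-\E[\psi(p_{t+1}(j))\mid\mathcal F_t]&=p_t(j)\,\mathrm{KL}(P_j\|P)\ \ge\ p_t(j)w_t(j)d_t(j)^2,\label{eq:ent}\\
\sqrt{p_t(j)}-\E\big[\sqrt{p_{t+1}(j)}\mid\mathcal F_t\big]&=\sqrt{p_t(j)}\Big(1-\int\!\sqrt{dP_j\,dP}\Big)\ \ge\ \tfrac12\sqrt{p_t(j)}\,w_t(j)d_t(j)^2.\label{eq:hel}
\end{align}
We will sort the arms into types in each round and bound the contribution of each type to~\eqref{eq:bayes}.

\begin{lemma}\label{lem:type}
Let $B\subseteq V$, and let $B_t\subseteq B$ be $\mathcal F_t$-measurable for each $t$. If $\Pr[J\in\bigcup_tB_t]\le q$ with $0<q\le1$, then
\[
\E\sum_t\sum_{j\in B_t}p_t(j)d_t(j)\le\bigg(q\log\frac{e|B|}q\cdot\E\sum_t\sum_{j\in B_t}\frac{p_t(j)}{w_t(j)}\bigg)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\tau_j$ be the first round with $j\in B_t$. Put $X_j=p_{\tau_j}(j)$, or $X_j=0$ if there is no such round. Then $\sum_j\E X_j=\Pr[J\in\bigcup_tB_t]\le q$. Summing \eqref{eq:ent} from round $\tau_j$ onwards and using concavity,
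\[
\E\sum_t\sum_{j\in B_t}p_t(j)w_t(j)d_t(j)^2\le\sum_{j\in B}\E\psi(X_j)\le q\log\frac{e|B|}q.
\]
The last step also uses that the right side increases with $q$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{A Maximal Inequality}
Part (1) of the next lemma is from~\cite{ACG17}. It implies that, in any one round, the in-neighborhood of $J$ has posterior mass at most $\theta$ with probability at most $\theta\,\mas(V)$. Part (2) shows that the same bound holds over the whole game, up to a factor $4$.

\begin{lemma}\label{lem:mas}
Suppose that every vertex has a self-loop, and let $B\subseteq V$.
\begin{enumerate}
\item Every distribution $p$ on $V$ satisfies $\sum_{j\in B}p(j)/p(\Nin(j))\le\mas(B)$.
\item For $\theta>0$, $\ \Pr\big[J\in B\text{ and }p_t(\Nin(J))\le\theta\text{ for some }t\le T\big]\le4\theta\,\mas(B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Give each vertex $j$ an independent exponential clock of rate $p(j)$. The vertices $j\in B$ that ring first within $\Nin(j)$ form an acyclic set, and the sum is its expected size.

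(2) For $j\in B$, let $\tau_j$ be the first round with $p_t(\Nin(j))\le\theta$, and put $X_j=p_{\tau_j}(j)$. If there is no such round, put $\tau_j=\infty$ and $X_j=0$. The probability in question is $q=\sum_{j\in B}\E X_j$. The self-loop gives $X_j\le\theta$.

After the game, mark each $j\in B$ independently with probability $X_j/(2\theta)$. Call a marked $j$ \emph{spoiled} if it has a marked in-neighbor $i\ne j$ with $\tau_i\ge\tau_j$. Along any edge between distinct unspoiled marked vertices, $\tau$ strictly increases. These vertices therefore form an acyclic set.

Since $p_t(i)$ is a nonnegative martingale, optional stopping gives $\E[X_i\mathbf 1[\tau_i\ge\tau_j]\mid\mathcal F_{\tau_j}]\le p_{\tau_j}(i)$ on the event $\tau_j<\infty$. The expected number of spoiled vertices is thus at most
\[
\sum_{j\in B}\E\bigg[\frac{X_j}{2\theta}\cdot\frac{p_{\tau_j}(\Nin(j))}{2\theta}\bigg]\le\frac q{4\theta}.
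\]
The expected number of marked vertices is $q/(2\theta)$. Hence $\mas(B)\ge q/(4\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Here $x_t=p_t$ and $\gamma=0$. Write
\[
a_s=\mas(V_s),\quad L_s=\log(3b|V_s|),\quad S_s=\log(3ba_s),\quad\theta_s=(ba_s)^{-2}.
\]
In round $t$, an arm $j\in V_s$ is \emph{starved} if $w_t(j)\le\theta_s$. Otherwise it is \emph{light} if $p_t(V_s)\le b^{-2}$, and \emph{heavy} if not.

An arm $j\in V_s$ that is not starved has $w_t(j)\ge\frac12\big(\theta_s+\sum_{i\le j}p_t(i)\big)$, because the graph is ordered. Let $Q_s=p_t(V_1\cup\dots\cup V_s)$ and $Q_0=0$. Comparison with an integral gives
\begin{equation}\label{eq:int}
\sum_{j\in V_s\text{ not starved}}\frac{p_t(j)}{w_t(j)}\le2\log\frac{\theta_s+Q_s}{\theta_s+Q_{s-1}}\le4S_s.
\end{equation}
We apply Lemma~\ref{lem:type} with $B=V_s$ to each of the three types.

\emph{Starved arms.} By Lemma~\ref{lem:mas} we may take $q=4/(b^2a_s)$, and the sum of $p_t/w_t$ is at most $a_s$ in each round. Since $\log(e|V_s|/q)\le2L_s$, the contribution of $V_s$ is at most $\sqrt{8L_sT}/b\le\sqrt{8\kappa T}/b$.

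\emph{Light arms.} Stopping at the first round with $p_t(V_s)\le b^{-2}$ shows that we may take $q=b^{-2}$. By \eqref{eq:int}, the contribution of $V_s$ is at most $\sqrt{b^{-2}\cdot2L_s\cdot4S_sT}\le\sqrt{8\kappa T}/b$.

\emph{Heavy arms.} Take $q_s=\max\{\Pr[J\in V_s],1/b\}$. Then $\sum_sq_s\le2$ and $\log(e|V_s|/q_s)\le L_s$. By the Cauchy--Schwarz inequality, all intervals together contribute at most
\[
\bigg(2\,\E\sum_t\sum_sL_s\sum_{j\in V_s\text{ heavy}}\frac{p_t(j)}{w_t(j)}\bigg)^{1/2}.
\]
Fix $t$. The first interval with mass above $b^{-2}$ adds at most $4L_sS_s\le4\kappa$ to the sum over $s$. Each later interval has $Q_{s-1}>b^{-2}$ and adds at most $2L_s\log(Q_s/Q_{s-1})$. These logarithms sum to at most $2\log b$, and $L_s\log b\le\kappa$. So the later intervals add at most $4\kappa$, and the heavy arms contribute at most $4\sqrt{\kappa T}$.

The total is at most $(2\sqrt8+4)\sqrt{\kappa T}\le10\sqrt{\kappa T}$.
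\end{proof}

\section{Lower Bounds}\label{sec:lb}

Each phase of the adversary uses the following structure.

\begin{definition}
An \emph{$(M,N)$-ladder} in $G$ is a family of disjoint nonempty sets of arms $W_{u,v}$, for $u\in[M]$ and $v\in[N]$, with no edge from $W_{u',v'}$ to $W_{u,v}$ when $u'>u$. We call $W_{u,v}$ a \emph{group} at \emph{position} $u$. A \emph{target} is a pair $g=(u,v)$ with $u>M/2$.
\end{definition}

\begin{theorem}[Meta lower bound]\label{thm:meta}
Let $G$ contain an $(M,N)$-ladder with $M\ge32$ even, and let $\tau\ge M^2\log(N+1)$ be a multiple of $M$. For each target $g$ there is a distribution $\Sweep(g)$ on sequences of $\tau$ binary loss vectors, each constant on $W_g$, with the following property. Fix any randomized player, and let $\Reg(g)$ be its expected regret against an arm of $W_g$ under $\Sweep(g)$. Then $\Reg(g)\ge0$ for all targets, and
\[
\Reg(g)\ge\tfrac1{1700}\sqrt{\tau\log M\log N}
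\]
for at least half of them. Given the ladder and $g$, one can sample $\Sweep(g)$ within total variation distance $2^{-n}$ in time $(n\tau)^{O(1)}$.
\end{theorem}

The proof is in Section~\ref{sec:meta}. Here we use the theorem to prove Theorem~\ref{thm:play}.

\subsection{A Graph with Hidden Ladders}
Fix $r\ge3$ and $m$. The PCP theorem maps a conjunction of at most $r$ formulas of length $m$ to a 3CNF formula with at most $m'=(rm)^{O(1)}$ clauses. Let $a=2m'$, and let $D$ be the least power of two with $D\ge32ra^r$. For each \emph{level} $h\in[r]$, set
\[
M_h=D^{2^h},\qquad N_h=D^{2^{2r-h}}.
\]
The product $\kappa_0=\log M_h\log N_h=4^r\log^2D$ is the same at all levels, and $M_r=N_r$. For each $M_h$ and each number of clauses up to $m'$, fix tuples for which the conclusion of Lemma~\ref{lem:gadget} holds. Let $\Sigma_h$ be the alphabet belonging to $M_h$.

The input of the construction is a sequence $X=(X_1,\dots,X_r)$ of challenges. The formulas $\varphi_{h,g}$ of $X_h$ are indexed by the targets $g\in[M_h]\times[N_h]$, and $g_h^*$ denotes the index of the satisfiable one. If $g$ is not a target, let $\varphi_{h,g}$ be the constant false. For a prefix $\pi=(g_1,\dots,g_{h-1})$, form the conjunction
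\[
\varphi_{1,g_1}\wedge\dots\wedge\varphi_{h-1,g_{h-1}}
\]
on disjoint sets of variables, where the empty conjunction is true. Let $\Phi_\pi$ be its image under the PCP map, and put $H_\pi=H(\Phi_\pi,M_h)$. Note that $\Phi_\pi$ is satisfiable exactly when $\pi$ is a prefix of $g^*=(g_1^*,\dots,g_r^*)$.

The arms of $G(X)$ are the tuples
\[
(g_1,\dots,g_r;\,z_1,\dots,z_r),\qquad g_h=(u_h,v_h)\in[M_h]\times[N_h],\quad z_h\in\Sigma_h.
\]
We call $(g_1,\dots,g_r)$ the \emph{address} of the arm. All edges and self-loops are present, with one exception. Suppose that the addresses of $i$ and $j$ first differ at level $h$, after a common prefix $\pi$. Then the edge $(i,j)$ is absent if
\[
u_h(i)>u_h(j)\quad\text{and}\quad(u_h(i),z_h(i)),\ (u_h(j),z_h(j))\text{ are not adjacent in }H_\pi.
\]
Thus $G(X)$ is ordered by the lexicographic order on $(u_1,v_1,\dots,u_r,v_r,z_1,\dots,z_r)$. We have
\begin{equation}\label{eq:size}
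\prod_{h}M_h|\Sigma_h|\le N_r^{O(1)},\qquad\prod_{h'\ge h}N_{h'}\le N_h^2.
\end{equation}
So the number $n$ of arms does not depend on $X$, and $N_1\le n\le N_1^{O(1)}$. In particular,
\begin{equation}\label{eq:n}
\log n=O\big(4^rr\log(rm)\big).
\end{equation}
Given the fixed tuples, $G(X)$ can be built from $X$ in time $n^{O(1)}$ without knowing $g^*$.

\begin{lemma}\label{lem:easy}
$R(G(X),T)=O(\sqrt{\kappa_0T})$, with a constant independent of $r$, $m$ and $X$.
\end{lemma}
\begin{proof}
The arms whose address first differs from $g^*$ at level $h$ form two intervals, one on each side of $g^*$. The arms with address $g^*$ form one more interval. After empty intervals are dropped, we have a partition with $2\le b\le2r+1$.

Let $B$ be an interval of level $h$. By \eqref{eq:size}, $\log(3b|B|)=O(\log N_h)$. Consider an acyclic subset of $B$. No two of its arms observe each other, so their addresses are distinct. Arrange these addresses in a prefix tree. At a node $\pi$, choose one arm below each child. Between any two chosen arms an edge is absent, so they give an independent set of $H_\pi$ of the same size. Nodes of depth less than $h-1$ have one child, and the node of depth $h-1$ has at most $M_h$. Deeper nodes are not prefixes of $g^*$, so they have at most $a$ children. Hence $3b\,\mas(B)\le3bM_ha^r\le M_h^2$.

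The interval with address $g^*$ has $N_r^{O(1)}$ arms and $\mas=1$, and $3b\le M_r$. Thus Theorem~\ref{thm:ub} applies with $\kappa=O(\kappa_0)$.
\end{proof}

Now let $\pi=(g^*_1,\dots,g^*_{h-1})$, and choose an independent set $\{(u,\sigma_h(u)):u\in[M_h]\}$ of $H_\pi$ by a fixed rule. Let $W^h_{u,v}$ consist of the arms whose address starts with $\pi,(u,v)$ and which have $z_h=\sigma_h(u)$. These sets form an $(M_h,N_h)$-ladder. We will use two facts.
\begin{itemize}
\item The ladder $W^h$ depends only on $X_1,\dots,X_{h-1}$.
\item The arm $j^*$ with address $g^*$ and labels $z_h=\sigma_h(u_h^*)$ lies in $W^h_{g^*_h}$ for every $h$.
\end{itemize}

\subsection{From Low Regret to Satisfiability}

\begin{lemma}\label{lem:red}
There is a universal $c_1>0$ such that the following holds, with $\Alg$ and $\rho$ as in Theorem~\ref{thm:play}. If $m$ is large and $\rho(G(X))\le c_1\sqrt r$ for all $X$, then SAT on inputs of length $m^{\Omega(1)}$ has circuits of size $n^{O(1)}$.
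\end{lemma}
\begin{proof}
Let $T=n^c$, and let $\tau$ be the largest power of two with $\tau\le T/r$. Since $\tau\ge N_1/(2r)$ and $N_1\ge M_r^4$, Theorem~\ref{thm:meta} applies at every level. Its threshold is always $\vartheta=\sqrt{\kappa_0\tau}/1700$.

Run $\Alg$ on $G(X)$ for $r$ phases of $\tau$ rounds. In phase $h$, draw the losses independently from $\Sweep(g^*_h)$ on the ladder $W^h$. All losses after the last phase are zero. For a target $g$ of level $h$, define $\Reg_h(X,g)$ by a modified experiment: run the first $h-1$ phases as above, use $\Sweep(g)$ in phase $h$, and take the expected regret of that phase against $W^h_g$.

For fixed $X$, the earlier phases do not depend on $g$ and can be regarded as the player's private randomness. By Theorem~\ref{thm:meta},
\begin{equation}\label{eq:half}
\Reg_h(X,g)\ge0\text{ for all }g,\qquad\Reg_h(X,g)\ge\vartheta\text{ for at least half of the targets }g.
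\end{equation}
On the other hand, $j^*$ lies in the target group of every phase. So by Lemma~\ref{lem:easy},
\begin{equation}\label{eq:sum}
\sum_{h=1}^r\Reg_h(X,g_h^*)\le R(G(X),T,\Alg)\le c_1\sqrt r\cdot O(\sqrt{\kappa_0T})\le\frac{r\vartheta}{16},
\end{equation}
where the last step holds for small $c_1$ because $T\le2r\tau$.

Let $\mathcal D_1,\dots,\mathcal D_r$ be arbitrary distributions on the challenges of the $r$ levels. We claim that one of them is halved by a circuit of size $n^{O(1)}$. Draw $X_h\sim\mathcal D_h$ independently. By \eqref{eq:sum}, some level $h$ has $\E\,\Reg_h(X,g^*_h)\le\vartheta/16$. Fix the challenges of all other levels so that this still holds over $X_h$. By Markov's inequality, $\Reg_h(X,g_h^*)\le\vartheta/2$ with probability at least $7/8$.

Hardwire the fixed tuples and challenges, the targets $g_1^*,\dots,g^*_{h-1}$, and the ladders $W^1,\dots,W^h$. None of these depends on $X_h$. On input $X_h$, the circuit builds $G(X)$. For each target $g$ it simulates the modified experiment $n^{O(1)}$ times. The simulations end with phase $h$, so they need no later ladder. With probability at least $7/8$, this estimates all the numbers $\Reg_h(X,g)$ within $\vartheta/5$. The circuit outputs the targets whose estimate is at most $3\vartheta/4$, or the empty set if more than half qualify. When the estimates are accurate, \eqref{eq:half} shows that at most half qualify. So the output contains $g_h^*$ with probability at least $3/4$. Fixing the coins proves the claim.

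It follows that at some level \emph{every} distribution is halved by a circuit of this size. Otherwise we could choose a distribution that is not halved at each level and contradict the claim. Since a challenge has at most $n$ formulas, Lemma~\ref{lem:prune} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:play}]
(1) If $\rho$ is bounded, choose a constant $r\ge3$ with $\rho\le c_1\sqrt r$. Then $n=m^{O(1)}$ by \eqref{eq:n}, and Lemma~\ref{lem:red} gives $\mathsf{NP}\subseteq\mathsf{P/poly}$.

(2) Take $r=\lceil\log_2\log_2m\rceil$. By \eqref{eq:n}, $\log n=O(r8^r)=(\log m)^{O(1)}$, and $\log\log n\le3r$ for large $m$. Suppose that $\rho(G)\le c_1\sqrt{(\log\log n)/3}$ for all but finitely many ordered graphs. Then Lemma~\ref{lem:red} applies for all large $m$ and gives circuits of quasi-polynomial size for SAT.
\end{proof}

\section{Proof of the Meta Lower Bound}\label{sec:meta}

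The adversary sweeps through the ladder and retires one position at a time. As the sweep approaches a position, its ordinary groups become more costly and the target, if it is there, becomes more profitable. The cheaper positions further along cannot observe it. Each of the $\log M$ distance scales then contributes equally to the regret.

\subsection{The Losses}
Put
\[
K=K_N,\qquad H=\sum_{i=1}^{M/2}\frac1i,\qquad\beta=\frac M4\sqrt{\frac K{\tau H}},\qquad\Gamma=\frac{\tau\beta H}M=\frac{\sqrt{K\tau H}}4.
\]
Then $\beta\le1/4$ and $\beta\Gamma=MK/16$. Divide the rounds into $M$ equal slots, numbered $0,\dots,M-1$. In a round $t$ of slot $s$, position $u$ is \emph{live} if $u>s$, and we then set
\[
\Delta_t(u)=\frac\beta{u-s}.
\]

In the \emph{null instance}, each group at a live position $u$ draws one $\Ber(\frac12+\Delta_t(u))$ loss, shared by its arms. The draws are independent across groups and rounds. All other arms have loss $1$. For a target $g=(u,v)$, the distribution $\Sweep(g)$ differs in two ways. Before slot $u$, the group $W_g$ draws from $\Ber(\frac12-\Delta_t(u))$. From slot $u$ on, all arms have loss $1$. The claim about sampling follows by computing these probabilities to polynomially many bits.

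The \emph{price} $c_t$ of the pull $A_t$ is its mean loss in the null instance minus $\frac12$. Under $\Sweep(g)$ we have $\Reg(g)=\E\Lambda$, where
\[
\Lambda=\sum_{t\text{ before slot }u}\mathbf 1[A_t\notin W_g]\,\big(c_t+\Delta_t(u)\big)\ge0.
\]

\subsection{From Regret to Identification}
A pull \emph{exposes} a live position $u$ unless the pulled arm is in a group at a position greater than $u$. By the definition of a ladder, only exposing pulls can observe position $u$. The \emph{exposure} of $u$ is the sum of $\Delta_t(u)^2$ over the pulls that expose it.

In slot $s$, a pull at a live position $s+i$ raises the total exposure by at most $\sum_{i'\ge i}\beta^2/i'^2\le2\beta^2/i=2\beta c_t$. Any other pull has price $\frac12$ and raises it by at most $2\beta^2\le2\beta c_t$. Therefore
\begin{equation}\label{eq:expo}
\text{while the total price is below }\Gamma/2,\text{ the total exposure is at most }\beta\Gamma=MK/16.
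\end{equation}

For each $u>M/2$ we define an observer of the $N$ coins at position $u$. It runs the player, generates all other losses as in the null instance, and looks at the coins when a pull exposes $u$. After each pull is chosen, and before its feedback is given, it applies the first of these rules that is relevant.
\begin{enumerate}
\item If slot $u$ has begun, it rejects.
\item If the total price, including this pull, has reached $\Gamma/2$, it stops. It accepts exactly when more than half of that price was paid at position $u$.
\item If this pull would raise the exposure of $u$ above $K$, it accepts.
\end{enumerate}
It also rejects if the rounds run out. Lemma~\ref{lem:coins} applies to this observer.

In the null instance, all the observers can follow a single run of the player. At most one accepts by rule (2). By \eqref{eq:expo}, at most $M/16$ accept by rule (3).

Under $\Sweep(u,v)$, suppose that $\Lambda<\Gamma/4$. Since $u>M/2$, the sum of $\Delta_t(u)$ over the rounds before slot $u$ is at least $\Gamma$. In those rounds the player therefore pays a price above $3\Gamma/4$ on $W_{u,v}$, and below $\Gamma/4$ elsewhere. So the observer of $u$ accepts by rule (2), unless it has already accepted by rule (3).

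Apply Lemma~\ref{lem:coins} and average over the $M/2$ positions. The probability of $\Lambda<\Gamma/4$, averaged over all targets, is at most
\[
\frac{1+M/16}{M/2}+\frac1{16}\le\frac14.
\]
Hence this probability is at most $1/2$ for at least half of the targets. Each of these has $\Reg(g)\ge\Gamma/8$. Finally, $H\ge\frac12\log M$ and $K\ge\frac1{1408}\log N$ give $\Gamma/8\ge\sqrt{\tau\log M\log N}/1700$. This proves Theorem~\ref{thm:meta}.\qed

\section{Weakly Observable Graphs}\label{sec:weak}

\subsection{Rounding the Dual Program}
For $N=1$, the next lemma is the $k$-packing bound of~\cite{CHLZ21}. For general $N$ it is a variant of the direct-sum bound of~\cite{CHZ24}.

\begin{lemma}\label{lem:pack}
Let $C_1,\dots,C_Q$, with $Q\ge2$, be disjoint sets of $N$ arms each, whose union is independent. Suppose that every arm has out-neighbors in at most $k$ of these sets, where $k\ge1$. Then for $T\ge n$,
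\[
R(G,T)=\Omega\Big(\big(Q\log(N+1)/k\big)^{1/3}T^{2/3}\Big).
\]
\end{lemma}
\begin{proof}
Let $\eps=(K_NQ/(32kT))^{1/3}\le1/4$. Arms outside the union have loss $1$. Arms inside have independent $\Ber(\frac12+\eps)$ losses, except for one uniformly chosen special arm with $\Ber(\frac12-\eps)$ losses. Let $\Lambda$ be the sum over the rounds of the gap between the means of the pulled arm and the special arm. If $\Lambda<\eps T$, then fewer than $2\eps T$ pulls are outside the union, and the special arm gets more than half of all pulls.

The observer of $C_u$ runs the player and looks whenever the pulled arm has an out-neighbor in $C_u$. It rejects if the number of outside pulls would exceed $2\eps T$. Otherwise it accepts if its number of looks would exceed $K_N/\eps^2$, or if at the end more than half of the pulls were in $C_u$.

With no special arm, the observers together request at most $2\eps Tk=K_NQ/(16\eps^2)$ looks, so at most $1+Q/16$ accept. If the special arm is in $C_u$ and $\Lambda<\eps T$, then the observer of $C_u$ accepts. Lemma~\ref{lem:coins} gives $\Pr[\Lambda<\eps T]\le1/Q+1/8\le5/8$. So the regret is at least $3\eps T/8$.
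\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:round}]
Every weakly observable graph has $R(G,T)=\Omega(T^{2/3})$~\cite{ACDK15}, so assume $\delta^*\ge16$. Let $y$ be optimal in \eqref{eq:dual}. Put each $j\in U$ into $S_0$ independently with probability $y_j/2$, noting that $y_j\le1$. Let $S$ consist of the vertices of $S_0$ with no out-neighbor in $S_0$. Then $S$ is independent, and a union bound gives $\E|S|\ge\delta^*/4$.

Let $k$ be least with $k!\ge n^2$, so $k=O(\log n/\log\log n)$. A given vertex has at least $k$ out-neighbors in $S_0$ with probability at most $1/k!$. The outcomes in which some vertex does so contribute at most $n\cdot n/k!\le1$ to $\E|S|$. Some other outcome therefore has $|S|\ge\delta^*/4-1\ge\delta^*/8$. Apply Lemma~\ref{lem:pack} with $N=1$ and $Q=|S|$.
\end{proof}

\subsection{An Upper Bound from Independent Sets}
To go below $(\delta^*)^{1/3}T^{2/3}$, we use that adjacent plausible arms observe each other at almost no cost. The player needs to pay only for an independent set, which it discovers during the game.

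\begin{lemma}\label{lem:ind}
Let $G$ be undirected, with $n_0=|U|\ge2$ and $n\ge n_0^6$. Suppose that all independent sets have size at most $A$, where $A\le n_0$ is an integer. Suppose also that any $k$ or fewer vertices of $U$ have a common neighbor, where $k\ge1$. Then for $T\ge n^4$,
\[
R(G,T)=O\big(\kappa^{1/3}T^{2/3}\big),\qquad\kappa=A/k+\log(A+1).
\]
\end{lemma}
\begin{proof}
We use the notation of Sections~\ref{sec:alg} and~\ref{sec:ana}. Let $\gamma=(\kappa/T)^{1/3}$. Since $\kappa\le2n_0$, we have $\gamma\le2n^{-5/4}\le1/4$.

An arm $j\in U$ becomes \emph{registered}, permanently, in the first round with
\[
p_t(j)\ge n_0^{-3}\quad\text{and}\quad p_t(\Nin(j))\le n_0^{-6}.
\]
The first $A$ registered arms receive the numbers $1,\dots,A$, with ties broken by a fixed rule. In round $t$ the player does the following.
\begin{itemize}
\item With probability $1-2\gamma$, it draws from $p_t$.
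\item With probability $\gamma$, it pulls a neighbor of a uniformly random vertex of $U$.
\item With probability $\gamma$, it takes $k$ independent samples and pulls a common neighbor of them. Each sample equals a numbered arm $j$ with probability $\sqrt{p_t(j)/A}$ and is void otherwise. These probabilities sum to at most $1$.
\end{itemize}
Exploration costs at most $2\gamma T$. We show that each of three types of arms contributes $O(\sqrt{\kappa T/\gamma})$ to the sum in \eqref{eq:bayes}, which proves the lemma.

\emph{Unregistered arms.} Every $j\in U$ has $w_t(j)\ge\gamma/n_0$. So the sum of $p_t/w_t$ over the unregistered arms of $U$ with $p_t(j)<n_0^{-3}$ is at most $1/(\gamma n_0)$. By Lemma~\ref{lem:type} with $B=U$ and $q=1$, they contribute $O(\sqrt{T/\gamma})$. Every other unregistered arm has a self-loop or has $w_t(j)\ge n_0^{-6}/2$. For these arms the sum is at most $4n$, and they contribute $O(\sqrt{nT\log n})=O(\sqrt{T/\gamma})$.

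\emph{Registered arms without a number.} These exist only if two adjacent arms are registered. In that case, for some $j$, the martingale $p_t(\Nin(j))$ rises from at most $n_0^{-6}$ when $j$ is registered to at least $n_0^{-3}$. By Doob's inequality and a union bound, this has probability at most $n_0^{-2}$. The sum of $p_t/w_t$ over $U$ is at most $n_0/\gamma$. Lemma~\ref{lem:type} with $B=U$ and $q=n_0^{-2}$ gives $O(\sqrt{T/\gamma})$.

\emph{Numbered arms.} Let $\mu_t(i)$ be the probability, given $\mathcal F_t$, that $J$ receives the number $i$ during the game. This is a martingale. If $j$ holds the number $i$ in round $t$, then $\mu_t(i)=p_t(j)$ and $\mu_{t+1}(i)=p_{t+1}(j)$. We telescope $\sum_{i\le A}\psi(\mu_t(i))$ and $\sum_{i\le A}\sqrt{\mu_t(i)}$, using \eqref{eq:ent} and \eqref{eq:hel} for assigned numbers and concavity for the others. With sums over the rounds and the arms numbered in them, and with arguments suppressed, we obtain
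\[
\E\sum pwd^2\le\log(A+1),\qquad\E\sum\sqrt p\,wd^2\le2\sqrt A.
\]
The third kind of pull ensures $w\ge\frac\gamma2\min\{1,k\sqrt{p/A}\}$. Hence
\[
\E\sum pd^2\le\frac2\gamma\,\E\sum\Big(pwd^2+\frac{\sqrt A}k\sqrt p\,wd^2\Big)\le\frac{4\kappa}\gamma.
\]
By the Cauchy--Schwarz inequality, $\E\sum pd\le\sqrt{4\kappa T/\gamma}$.
\end{proof}

\subsection{Instances at the Two Extremes}
Let $M$ be large, and let $H$ be a loopless undirected graph on $[M]\times\Sigma$ with $|\Sigma|=M^{O(1)}$. Put $k=\lfloor\log M/\log\log M\rfloor$. We build an undirected graph $G_H$ as follows.
\begin{itemize}
\item Take $k^2$ disjoint copies of $H$, and let $U$ be the set of their vertices. Split each copy into $k$ classes according to $u\bmod k$, giving $k^3$ classes in all.
\item For each set of $k$ classes, add a vertex with a self-loop that is adjacent to all vertices of those classes. There are at most $k^{3k}\le M^3$ such vertices.
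\item Add isolated vertices with self-loops until $n=|U|^6$.
\end{itemize}
This graph is weakly observable, with $\log n=\Theta(\log M)$ and $k=\Theta(\log n/\log\log n)$. Any $k$ vertices of $U$ have a common neighbor, and every vertex has neighbors in at most $k$ classes. Giving each class total weight $1/k$ in \eqref{eq:dual} shows that $\delta^*\ge k^2$. One added vertex per copy dominates $U$, so $\delta^*=k^2$ for every $H$.

If $H$ has an independent set with one vertex for each $u\in[M]$, then Lemma~\ref{lem:pack} applies with $Q=k^3$ and $N=\lfloor M/k\rfloor$. It gives
\begin{equation}\label{eq:yes}
R(G_H,T)=\Omega\big((k^2\log n)^{1/3}T^{2/3}\big).
\end{equation}
If all independent sets of $H$ have size at most $a\le M$, then Lemma~\ref{lem:ind} applies with $A=ak^2$. For $T\ge n^4$ it gives
\begin{equation}\label{eq:no}
R(G_H,T)=O\big((ak)^{1/3}T^{2/3}\big).
\end{equation}
When $H$ is complete, \eqref{eq:no} holds with $a=1$, and $k=\Theta(\delta^*\log\log n/\log n)$. This completes the proof of Theorem~\ref{thm:round}.

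\begin{proof}[Proof of Theorem~\ref{thm:value}]
The approximation algorithm solves \eqref{eq:dual}. Its guarantee follows from \eqref{eq:chlz} and Theorem~\ref{thm:round}.

Suppose that a polynomial-time algorithm has ratio $o((\log^2n/\log\log n)^{1/3})$, and let $a$ be a constant. Given a 3CNF formula $\Phi$ with $m$ clauses, set $M=2^{\lceil2m/a\rceil}$ and run the algorithm on $G_H$ with $H=H(\Phi,M)$. By Lemma~\ref{lem:gadget}, \eqref{eq:yes} holds if $\Phi$ is satisfiable, and \eqref{eq:no} holds with probability at least $1-2^{-m}$ if $\Phi$ is $\xi$-far. The two bounds differ by a factor
\[
\Omega\big((k\log n/a)^{1/3}\big)=\Omega\Big(a^{-1/3}\big(\log^2n/\log\log n\big)^{1/3}\Big).
\]
So for large $m$ the algorithm distinguishes the two cases. The total running time is $M^{O(1)}=2^{O(m/a)}$, where the constant in the exponent does not depend on $a$. For large enough $a$ this contradicts Gap-ETH.
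\end{proof}

\section{Conclusion and Future Work}

Under the stated complexity assumptions, no efficient algorithm is min-max optimal on all feedback graphs. No efficiently computable parameter characterizes the regret of weakly observable graphs either, and among such parameters $\delta^*$ already has the best worst-case accuracy. Three questions remain.
\begin{itemize}
\item On ordered graphs, the factor that efficient players must lose lies between $\sqrt{\log\log n}$ and $\sqrt{\log n}$. What is its true order?
\item Is optimal play also hard on weakly observable graphs, or on undirected graphs? The proof of Theorem~\ref{thm:ub} relies on one-way observation between intervals.
\item Can Theorem~\ref{thm:play} be based on $\mathsf{NP}\not\subseteq\mathsf{BPP}$? Our reduction is non-uniform because it needs the ladders of the earlier phases as advice.
\end{itemize}

\end{document}
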